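\documentclass[envcountsect]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\real}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Inf}{\mathsf{Inf}}
\newcommand{\val}{\mathit{val}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\pagestyle{plain}

\title{On Transferring Memoryless Objectives\\ from Deterministic to Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In games on finite graphs, the discounted sum and the mean payoff admit memoryless optimal strategies, and they keep this property when moves become random. Some other payoff functions lose it. We locate the border for bounded payoff functions over a finite set of colors, up to their values on plays that are not ultimately periodic.

The \emph{closure} of a payoff function is given by an explicit formula in its values on ultimately periodic plays. It leaves the limsup mean payoff, continuous payoffs and $\omega$-regular objectives unchanged. Suppose that both players have memoryless optimal strategies in all finite deterministic games. We show that the closure has the same property in all finite turn-based stochastic games if and only if every prefix acts on the payoffs of ultimately periodic plays by a nondecreasing affine map. In particular, the transfer succeeds for the closure of every such payoff that is prefix-independent. If the affine condition fails, then no payoff with the same values on ultimately periodic plays has the property. The theorem extends to every fixed finite memory. Its proof shows that these payoffs are locally governed by a discounted sum and a mean payoff.
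\end{abstract}

\section{Introduction}

Games on finite graphs are a standard model for the synthesis of controllers. Two players move a token along colored edges, and player~2 pays player~1 an amount that depends on the infinite sequence of colors. In a \emph{deterministic} game, the owner of the current state chooses the next edge. In a \emph{stochastic} game, the owner chooses among finitely many distributions over edges, and the players optimize the expected payoff.

For the discounted sum and the mean payoff, both players have \emph{memoryless} optimal strategies in both kinds of games~\cite{Sha53,LL69,EM79}. Chatterjee, Doyen and Singh~\cite{CDS11} asked whether other payoff functions are as simple, and found essentially none among the weighted averages with summable or bounded coefficients. Outside that class, many payoffs are memoryless in deterministic games. Examples are parity objectives, nonlinear discounted sums~\cite{Koz21}, and energy objectives over ordered groups~\cite{Koz22}.

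Which of these payoffs remain simple in the presence of randomness? Gimbert~\cite{Gim07} conjectured, for one-player games, that all of them do. This is false, as shown by an example of Horn reported in~\cite{GZ16}, and by the nonlinear discounted sums of Kozachinskiy~\cite{Koz21}.

In this paper we give an exact transfer theorem. Finite-memory strategies in a deterministic game produce ultimately periodic words, or \emph{lassos}, whereas a random play is typically not a lasso. We therefore extend a payoff from lassos to all words. For a word $w=w_0w_1\dots$ and $i<j$, let $w^{i,j}=w_0\dots w_{i-1}(w_i\dots w_{j-1})^\omega$. The upper and lower \emph{closures} of $\phi$ are
\[
\phi^+(w)=\sup_{I}\ \inf_{i<j \text{ in } I}\phi(w^{i,j}),
\qquad
\phi^-(w)=\inf_{I}\ \sup_{i<j \text{ in } I}\phi(w^{i,j}),
\]
where $I$ ranges over the infinite sets of positions. Each payoff named above is equal to at least one of its closures. Throughout, games are finite and turn-based, payoffs are bounded and use finitely many colors, and an optimal strategy must be optimal from all states. We prove the following.
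\begin{enumerate}
\item Let $\phi$ be memoryless for both players in deterministic games. Then $\phi^+$ and $\phi^-$ are memoryless for both players in stochastic games if and only if, for each color $c$, there are $\lambda_c\geq 0$ and $r_c$ such that $\phi(c\alpha)=r_c+\lambda_c\phi(\alpha)$ for all lassos $\alpha$. Otherwise no payoff that agrees with $\phi$ on lassos is memoryless in stochastic games. There is a corresponding statement for every fixed finite memory (Theorem~\ref{thm:main}). For prefix-independent payoffs the condition always holds, so that randomness requires no additional memory for the closures.

\item The transfer works because of the two payoffs singled out in~\cite{CDS11}. Under the conditions above, the closure is a discounted sum followed by a tail payoff. On every strongly connected graph, each threshold of the tail payoff is decided on closed walks, up to ties, by a mean payoff that does not vanish on all cycles (Theorem~\ref{thm:local}). This holds even when the payoff of a cycle depends on the order of its colors.

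\item A memoryless payoff that satisfies the affine condition and lies between its closures needs no modification for almost all transition probabilities (Corollary~\ref{cor:generic}). Some modification is necessary in general (Example~\ref{ex:ties}). We also determine when Gimbert's one-player conjecture holds after a modification outside the lassos (Theorem~\ref{thm:mdp}).
\end{enumerate}

The closest earlier results are due to Kozachinskiy. In~\cite{Koz21} he proves that a \emph{continuous} payoff is memoryless in Markov decision processes exactly when it is a discounted sum with color-dependent factors. Our necessity argument follows his idea. In~\cite{Koz22} he describes the lassos of prefix-independent memoryless winning conditions by closure under rotation and concatenation, and proves that the corresponding upper closure is memoryless in \emph{deterministic} games. He also conjectures that these conditions come from ordered groups. Theorem~\ref{thm:local} is what H\"older's theorem~\cite{Fuc63} suggests for such groups, and our proof does not use the conjecture.

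The known lifting theorems pass from one player to two, within deterministic games~\cite{GZ05,BLORV22} or within stochastic games~\cite{GZ16,BORV23}; see also~\cite{DM26}. We use this technique in the last step of our proof. Submixing is a sufficient condition for prefix-independent payoffs in stochastic games~\cite{Gim07,GK23}, but it fails for some payoffs covered here. Stochastic games with the limit behavior of an integer counter as objective are treated in~\cite{BBE10}. Objectives with a fixed finite memory on \emph{infinite} deterministic graphs reduce to parity objectives~\cite{CN06,BRV23}, which gives a transfer for them, but that hypothesis excludes the mean payoff.

\section{Definitions}

\noindent{\bf Game graphs.}
Fix a finite set $C$ of colors, for instance a finite set of rewards. A \emph{game graph} has a finite set of states $Q=Q_1\uplus Q_2$, where $Q_i$ belongs to player~$i$. Each state has its own finite nonempty set of \emph{actions}, and each action carries a probability distribution on $C\times Q$. If an action $a$ of $q$ gives positive probability to $(c,q')$, then $(a,c,q')$ is an \emph{edge} from $q$ to $q'$ with color $c$. The graph is \emph{deterministic} if every action has one edge. It is a \emph{player-$i$ graph}, or Markov decision process, if $Q=Q_i$.

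\smallskip\noindent{\bf Plays and strategies.}
A \emph{play} is an infinite path. A \emph{strategy} for player~$i$ maps each finite path ending in $Q_i$ to a distribution on the available actions. A \emph{memory} $\M$ is a complete deterministic finite automaton over $C$, without accepting states, in which every state is reachable. We write $\M(u)$ for the state reached on $u\in C^*$. An \emph{$\M$-strategy} chooses a single action, as a function of the current state and of $\M(u)$, where $u$ is the sequence of colors seen so far. It is \emph{memoryless} if $\M$ has one state.

\smallskip\noindent{\bf Payoff functions, optimal strategies.}
A \emph{payoff} is a bounded, universally measurable function $\phi:C^\omega\to\real$. A pair $(\sigma^*,\pi^*)$ of strategies is \emph{optimal} if
\[
\mathbb{E}_q^{\sigma,\pi^*}[\phi]\ \leq\ \mathbb{E}_q^{\sigma^*,\pi^*}[\phi]\ \leq\ \mathbb{E}_q^{\sigma^*,\pi}[\phi]
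\]
for all initial states $q$ and all strategies $\sigma,\pi$. We say that $\M$ \emph{suffices} for $\phi$ in a game graph if there is an optimal pair of $\M$-strategies.

\smallskip\noindent{\bf Lassos and closures.}
A \emph{lasso} is a word $uv^\omega$ with $v$ nonempty. A \emph{lasso payoff} is a bounded real function $\phi$ on lassos, and an \emph{extension} of $\phi$ is a payoff that agrees with it on lassos. The \emph{residual} of $\phi$ by $u\in C^*$ is the lasso payoff $\phi_u(\alpha)=\phi(u\alpha)$. The closures are defined as in the introduction; note that $\phi^-=-(-\phi)^+$.

\begin{lemma}\label{lem:closure}
Both closures of a lasso payoff $\phi$ are extensions of $\phi$, and $\phi^-\leq\phi^+$. Moreover $(\phi_u)^+(w)=\phi^+(uw)$, and $(r+\lambda\phi)^+=r+\lambda\phi^+$ for $\lambda\geq0$.
\end{lemma}

\begin{proof}
The sets $\{\phi^+>t\}$ are analytic, hence universally measurable~\cite{Kec95}. Let $w=uv^\omega$. Then $w^{i,j}=w$ whenever $|u|\leq i<j$ and $i\equiv j$ modulo $|v|$. Every infinite $I$ contains such a pair, and some $I$ contains only such pairs. So $\phi^+(w)=\phi(w)$, and likewise for $\phi^-$.

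For any $w$ and $t$, Ramsey's theorem gives an infinite $I$ on which $\phi(w^{i,j})$ is always at least $t$ or always less than $t$. This excludes $\phi^+(w)<t<\phi^-(w)$. The identity for residuals holds because removing positions from $I$ cannot decrease the infimum. The last identity is immediate. \qed
\end{proof}

A continuous payoff equals both of its closures. So does the indicator of an $\omega$-regular set: by Ramsey's theorem, applied to a finite monoid recognizing the set, every $I$ has an infinite subset on which $w^{i,j}$ is accepted exactly when $w$ is. The closures of the mean payoff are its $\limsup$ and $\liminf$ versions, because all the $w^{i,j}$ have mean at least $t$ exactly when $\sum_{k<n}(w_k-t)$ is nondecreasing for $n\in I$.

\smallskip\noindent{\bf End components.}
An \emph{end component} is a nonempty set $D$ of actions whose edges form a strongly connected graph. It is \emph{simple} if it has one action at each of its states, in which case it is an irreducible Markov chain. Let $\Inf$ be the set of actions used infinitely often in a play. Under any strategies, almost surely $\Inf$ is an end component and each of its edges is taken infinitely often~\cite{dA97}.

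Let $f$ assign real weights to edges. For a finite path $x$, let $f(x)$ be its total weight. For a simple end component $R$, let $f(R)$ be the stationary mean weight. The \emph{drift} of an action is the expected weight of its edges. For $h:Q\to\real$ and an edge $e$ from $q$ to $q'$, put $f^h(e)=f(e)+h(q')-h(q)$. Replacing $f$ by $f^h$ changes neither the weights of closed walks nor the numbers $f(R)$. We recall two standard facts.

\begin{lemma}\label{lem:potential}
Let $D$ be an end component. If $f(R)\leq0$ for all simple $R\subseteq D$, then there is $h$ such that every action of $D$ has nonpositive drift for $f^h$.
\end{lemma}

\begin{proof}
By Farkas' lemma, it is enough to show that the total drift is nonpositive for every nonnegative flow on the actions of $D$ that is conserved at each state. The support of a nonzero such flow contains a simple end component. Subtracting a suitable multiple of its stationary flow shrinks the support. So every such flow is a nonnegative combination of stationary flows of simple end components. \qed
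\end{proof}

\begin{lemma}[see~\cite{Dur19}]\label{lem:martingale}
Let $(S_n)$ be an adapted process with bounded increments.
\begin{enumerate}
\item[(a)] If it is a submartingale, then almost surely it converges to a finite limit or satisfies $\limsup S_n=+\infty$.
\item[(b)] Suppose that its increments vanish outside a predictable set of steps, and have conditional mean at most $-\delta<0$ at those steps. Then $S_n\to-\infty$ almost surely on the event that the set is infinite.
\end{enumerate}
\end{lemma}

\section{Mean-Payoff Weights for Closed Walks}\label{sec:local}

This section involves no probabilities. Let $\Gamma$ be a finite strongly connected directed multigraph with at least one edge. A \emph{rotation} of a closed walk $xy$ is the closed walk $yx$. Two closed walks with the same initial vertex can be concatenated.

\begin{theorem}\label{thm:local}
Let the nonempty closed walks of $\Gamma$ be partitioned into two sets $P$ and $N$, each closed under rotation and concatenation. Then there is a real weight function $f$ on the edges such that
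\begin{enumerate}
\item $f(x)\neq0$ for some closed walk $x$, and
\item every closed walk with $f(x)>0$ is in $P$, and every closed walk with $f(x)<0$ is in $N$.
\end{enumerate}
\end{theorem}

If some edge lies on no walk of $N$, give it weight $1$ and give all other edges weight $0$. If some edge lies on no walk of $P$, do the same with $-1$. For the rest of the section we may thus assume that \emph{every edge lies on a walk of $P$ and on a walk of $N$}. We add the empty walks to $N$, which preserves the closure properties. Note that inserting a closed walk into another walk of the same class gives a walk of that class.

\begin{lemma}\label{lem:extend}
Every finite path is a prefix of a walk of $P$, and of a walk of $N$.
\end{lemma}

\begin{proof}
This holds for single edges, by rotation. Let $xe$ be a path, where $e$ is an edge, and suppose that $xy$ and $ez$ are in $P$. Then $(yx)(ez)\in P$, and so $xezy\in P$. The proof for $N$ is the same. \qed
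\end{proof}

Fix a vertex $q$, and let $L_q$ be the monoid of closed walks at $q$, with unit $\eps$. For $x,y\in L_q$, write $x\preceq y$ if $xz\in P$ implies $yz\in P$ for all $z\in L_q$. By closure under rotation, this preorder is preserved by multiplication on either side. Walks of $P$ satisfy $\eps\preceq x$, and walks of $N$ satisfy $x\preceq\eps$.

\begin{lemma}\label{lem:order}
The preorder $\preceq$ is total. There are $y\in P\cap L_q$ and $z\in N\cap L_q$ such that, for each $x\in L_q$, we have $xy^k\in P$ and $xz^k\in N$ for all large $k$.
\end{lemma}

\begin{proof}
If $x$ and $x'$ are incomparable, there are $u,u'$ with $xu,x'u'\in P$ and $x'u,xu'\in N$. Then $(xu)(x'u')\in P$ is a rotation of $(ux')(u'x)\in N$, a contradiction.

By Lemma~\ref{lem:extend}, some walk of $P$ visits all vertices. For each vertex $s\neq q$ we can therefore choose paths $a_s$ from $q$ to $s$ and $b_s$ from $s$ to $q$ with $b_sa_s\in P$. Put $a_q=b_q=\eps$. For an edge $e$ from $s$ to $s'$, let $g_e=a_seb_{s'}$, and let $y$ be the largest of the finitely many $g_e$. If $u=e_1\dots e_k\in L_q$, then $g_{e_1}\dots g_{e_k}$ is obtained from $u$ by inserting walks of $P$. Hence $u\preceq g_{e_1}\dots g_{e_k}\preceq y^k$.

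By Lemma~\ref{lem:extend}, each $x$ has some $u$ with $xu\in P$, and then $xy^k\in P$ for $k=|u|$. Taking $x=\eps$ shows that $y\in P$, so the same holds for all larger $k$.

Now choose the paths with $b_sa_s\in N$ instead, and let $z$ be the least $g_e$. In the same way, each $x$ has some $k$ with $xz^k\in N$. Taking $x=y$ shows that $z\in N$, and again all larger $k$ work. \qed
\end{proof}

The next lemma follows the idea of H\"older's embedding theorem. The monoid need not be cancellative modulo the preorder, so we give a direct proof.

\begin{lemma}\label{lem:holder}
There is a map $\Phi_q:L_q\to\real$ with $\Phi_q(xx')=\Phi_q(x)+\Phi_q(x')$ that is nonnegative on $P$, nonpositive on $N$, and takes values of both signs.
\end{lemma}

\begin{proof}
For $x\in N\cap L_q$, let $\ell(x)$ be the largest $j\geq0$ with $xy^j\in N$. This function is finite and nonincreasing for $\preceq$. The walk $xx'y^{i+j}$ is a rotation of $(y^ix)(x'y^j)$. Taking $(i,j)=(\ell(x),\ell(x'))$, and then $(i,j)=(\ell(x)+1,\ell(x')+1)$, gives
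\begin{equation}\label{eq:quasi}
\ell(x)+\ell(x')\ \leq\ \ell(xx')\ \leq\ \ell(x)+\ell(x')+1 .
\end{equation}
Hence $\Phi(x)=-\lim_k \ell(x^k)/k$ exists, is finite and monotone, and is at most $-\ell(x)$. If $xx'\preceq x'x$, exchanging adjacent factors gives $x^kx'^k\preceq(xx')^k\preceq x'^kx^k$. Otherwise the reverse inequalities hold. In both cases, \eqref{eq:quasi} shows that $\ell((xx')^k)$ is within $1$ of $\ell(x^k)+\ell(x'^k)$. So $\Phi$ is additive on $N\cap L_q$.

For arbitrary $x\in L_q$, put $\Phi_q(x)=\Phi(xz^k)-k\Phi(z)$ for large $k$. This does not depend on $k$, is monotone, and extends $\Phi$. Splitting $z^kxz^k$ in two ways gives $\Phi(z^kx)=\Phi(xz^k)$. Splitting $z^kxx'z^k$ in two ways then gives
\[
k\Phi(z)+\Phi(xx'z^k)=\Phi(xz^k)+\Phi(x'z^k),
\]
so $\Phi_q$ is additive. The signs on $P$ and $N$ follow from monotonicity. Finally, $\ell(z^k)\geq1$ for large $k$, so $\Phi_q(z)<0$. Since $zy^k\in P$ for large $k$, we get $\Phi_q(y)>0$. \qed
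\end{proof}

It remains to show that $\Phi_q$ comes from weights on edges. For this we compare different base vertices.

\begin{lemma}\label{lem:rotate}
For all vertices $q,s$ there is $\kappa>0$ such that $\Phi_q(ab)=\kappa\,\Phi_s(ba)$ for all paths $a$ from $q$ to $s$ and $b$ from $s$ to $q$.
\end{lemma}

\begin{proof}
Let $T\subseteq\real^2$ be the set of vectors $(\Phi_q(ab),\Phi_s(ba))$. For $j,k\geq1$, the walk $(ab)^j(a'b')^k$ is a rotation of
\[
(ba)^{j-1}(ba')(b'a')^{k-1}(b'a).
\]
So $\Phi_q$ of the first walk and $\Phi_s$ of the second do not have strictly opposite signs. Letting $j,k$ grow with a fixed ratio, we see that the segment between any two vectors of $T$ lies in the union of the quadrants $[0,\infty)^2$ and $(-\infty,0]^2$.

Each coordinate takes both signs on $T$, since we may add powers of closed walks at $q$ or at $s$ to the path $a$. Thus both quadrants contain nonzero vectors of $T$. A segment joining two such vectors in different quadrants must pass through the origin. Hence $T$ lies on a line through the origin, and this line has finite positive slope. \qed
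\end{proof}

\begin{proof}[of Theorem~\ref{thm:local}]
Fix $q$. Let $a,a'$ be paths from $q$ to $s$, and let $b,b'$ be paths from $s$ to $q$. By Lemma~\ref{lem:rotate},
\begin{equation}\label{eq:exchange}
\Phi_q(ab)+\Phi_q(a'b')=\Phi_q(aba'b')=\kappa\,\Phi_s(ba'b'a)=\Phi_q(a'b)+\Phi_q(ab').
\end{equation}
Choose paths $a_s$ from $q$ to $s$ and $b_s$ from $s$ to $q$, with $b_q=\eps$. For an edge $e$ from $s$ to $s'$, define
\[
f(e)=\Phi_q(a_seb_{s'})-\Phi_q(a_sb_s).
\]
By~\eqref{eq:exchange}, we may replace $a_s$ in this formula by any path from $q$ to $s$. By induction, $f(a)=\Phi_q(ab_s)$ for every such path $a$. In particular $f=\Phi_q$ on $L_q$. For $x\in L_s$, Lemma~\ref{lem:rotate} gives
\[
f(x)=\Phi_q(a_sxb_s)-\Phi_q(a_sb_s)=\kappa\,\Phi_s(x).
\]
Both claims now follow from Lemma~\ref{lem:holder}. \qed
\end{proof}

\section{Stochastic Games with Two Players}\label{sec:main}

We consider two conditions on a lasso payoff $\phi$ and a memory $\M$.
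\begin{description}
\item[(A)] \emph{Affine residuals.} If $\M(u)=\M(u')$ and neither $\phi_u$ nor $\phi_{u'}$ is constant, then $\phi_{u'}=r+\lambda\phi_u$ for some $\lambda>0$ and $r\in\real$.
\item[(B)] \emph{Betweenness.} If $x,y$ are nonempty and $\M(ux)=\M(uy)=\M(u)$, then
\[
\min\{\phi(ux^\omega),\phi(uy^\omega)\}\ \leq\ \phi(u(xy)^\omega)\ \leq\ \max\{\phi(ux^\omega),\phi(uy^\omega)\}.
\]
\end{description}
When $\M$ has one state, (A) is the affine condition of the introduction. The following is our main result.

\begin{theorem}\label{thm:main}
Let $\phi$ be a bounded lasso payoff over a finite set of colors, and let $\M$ be a memory. The following are equivalent.
\begin{enumerate}
\item[(i)] $\M$ suffices for $\phi^+$ and for $\phi^-$ in all stochastic game graphs.
\item[(ii)] For some extension of $\phi$, $\M$ suffices in all stochastic game graphs.
\item[(iii)] Condition (A) holds and, for some extension of $\phi$, $\M$ suffices in all deterministic game graphs.
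\item[(iv)] Conditions (A) and (B) hold.
\end{enumerate}
\end{theorem}

We first prove that the two conditions are necessary.

\begin{lemma}\label{lem:necessary}
Fix an extension of $\phi$. If $\M$ suffices for it in all player-1 graphs, then (A) holds. If $\M$ suffices for it in all deterministic player-1 graphs, then the right inequality of (B) holds. Deterministic player-2 graphs give the left inequality.
\end{lemma}

\begin{proof}
Let $\M(u)=\M(u')$, and let $p,p'$ be finitely supported distributions on lassos. Take a state $s$ with two actions, which draw a lasso according to $p$ and to $p'$ and then produce it. Add two paths leading to $s$, colored $u$ and $u'$. An $\M$-strategy plays the same action after both paths. Hence $\mathbb{E}_p[\phi_u]>\mathbb{E}_{p'}[\phi_u]$ implies $\mathbb{E}_p[\phi_{u'}]\geq\mathbb{E}_{p'}[\phi_{u'}]$.

Consider $\phi_u$ and $\phi_{u'}$ as linear forms on the finitely supported signed measures of total mass zero. The second is nonnegative wherever the first is positive. If both are nonzero, one is therefore a positive multiple of the other. This is (A).

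For (B), take a path colored $u$ leading to a state that lies on two cycles, colored $x$ and $y$. An $\M$-strategy produces $ux^\omega$ or $uy^\omega$, while the owner of the graph can also produce $u(xy)^\omega$. \qed
\end{proof}

In the next three subsections we assume (A) and (B).

\subsection{The discounted part}\label{sec:discount}

This subsection uses only (A). Let $m$ be a state of $\M$. If some residual $\phi_u$ with $\M(u)=m$ is not constant, let $\phi_m$ be its increasing affine image with infimum $0$ and supremum $1$. By (A) this does not depend on $u$. Otherwise let $\phi_m=0$. Every residual $\phi_u$ is a nondecreasing affine image of $\phi_{\M(u)}$. So for each transition $\tau$ of $\M$, from $m$ to $m'$ with color $c$, we have
\[
\phi_m(c\alpha)=r(\tau)+\lambda(\tau)\,\phi_{m'}(\alpha)\qquad\text{for all lassos }\alpha,
\]
where $r(\tau)$ is the infimum of the left side and $r(\tau)+\lambda(\tau)$ is its supremum. Both numbers lie in $[0,1]$. We call $\tau$ \emph{neutral} if $\lambda(\tau)=1$, in which case $r(\tau)=0$. By Lemma~\ref{lem:closure}, the upper closures satisfy the same identity on all words.

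An \emph{$\M$-graph} is a game graph in which each state $q$ is labeled by a state $m(q)$ of $\M$, in such a way that every edge projects to a transition with the same color. A play from $q$ is paid according to $\phi^+_{m(q)}$. The product of any game graph with $\M$ is an $\M$-graph. It is therefore enough to find memoryless optimal strategies in $\M$-graphs.

Edges inherit $\lambda$ and $r$ from their transitions. A path or an end component is \emph{neutral} if all its edges are. For a nonempty neutral closed walk $x$ at $q$ with color sequence $u$, let $\val(x)=\phi_{m(q)}(u^\omega)$. By neutrality, $\val$ is invariant under rotation.

Let $\rho=e_0e_1\dots$ be a play, let $\Lambda_n=\lambda(e_0)\cdots\lambda(e_{n-1})$, and let $\Lambda_\infty=\lim_n\Lambda_n$. Iterating the identity above shows that the payoff of $\rho$ is
\begin{equation}\label{eq:series}
\sum_{n=0}^\infty\Lambda_n\,r(e_n)\ +\ \Lambda_\infty\,\psi(\rho).
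\end{equation}
Here $\Lambda_\infty=0$ unless $\rho$ has a neutral suffix, and then $\psi(\rho)$ is the payoff of any such suffix. Every infinite set of positions has an infinite subset at which the play is in one and the same state. Hence
\begin{equation}\label{eq:tail}
\psi(\rho)=\sup_I\ \inf_{i<j\text{ in }I}\val(e_i\dots e_{j-1}),
\end{equation}
where $I$ ranges over the infinite sets of positions in the neutral suffix at which $\rho$ is in a common state.

\subsection{The mean-payoff part}

Given weights $f$ on the edges of an end component $D$, let $S_n$ be the total weight of the first $n$ edges of a play, where edges outside $D$ count as $0$.

\begin{lemma}\label{lem:walk}
Suppose that $f$ is nonzero on some closed walk of $D$. Under any strategies, the following hold almost surely on the event $\Inf=D$.
\begin{enumerate}
\item[(a)] If $f(R)\geq0$ for every simple $R\subseteq D$, then $\limsup S_n=+\infty$.
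\item[(b)] If for every simple $R\subseteq D$ either $f(R)<0$ or $f$ vanishes on all closed walks of $R$, then $S_n\to-\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
On a play with $\Inf=D$, replacing $f$ by $f^h$ on $D$ changes $S_n$ by a bounded amount. Also, $f^h$ is nonzero on some edge of $D$, for every $h$.

(a) By Lemma~\ref{lem:potential} applied to $-f$, we may assume that all drifts are nonnegative. Then $(S_n)$ is a submartingale. On $\Inf=D$, an edge of nonzero weight is almost surely taken infinitely often, so $(S_n)$ has no finite limit. Apply Lemma~\ref{lem:martingale}(a).

(b) Let $D_0$ be the union of the simple $R\subseteq D$ with $f(R)=0$. Add $\delta>0$ to the weights of the edges of $D\setminus D_0$. If $\delta$ is small, all simple end components in $D$ still have nonpositive mean. By Lemma~\ref{lem:potential}, we may thus assume that the drift of $f$ is at most $0$ on $D_0$ and at most $-\delta$ on $D\setminus D_0$.

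Let $f(R)=0$. Then all drifts in $R$ are zero. Since $f$ vanishes on the closed walks of $R$, there is a function $g$ such that each edge of $R$ from $q$ to $q'$ has weight $g(q')-g(q)$. Thus $g$ is harmonic on the irreducible chain $R$, and so it is constant. Consequently all edges of $D_0$ have weight $0$, and $D\neq D_0$. Apply Lemma~\ref{lem:martingale}(b) to the steps at which an action of $D\setminus D_0$ is chosen. \qed
\end{proof}

Let $D$ be a neutral end component and let $t\in\real$. By (B), the closed walks of $D$ with $\val\geq t$ and those with $\val<t$ form a partition as in Theorem~\ref{thm:local}. Let $f_{D,t}$ be the resulting weight function. It does not depend on the transition probabilities. For these weights, every play that eventually stays in $D$ satisfies
\begin{equation}\label{eq:sign}
\limsup S_n=+\infty\ \Longrightarrow\ \psi\geq t,
\qquad\qquad
S_n\to-\infty\ \Longrightarrow\ \psi\leq t .
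\end{equation}
Indeed, in the first case $S_n$ is strictly increasing on some set $I$ as in~\eqref{eq:tail}. In the second case, every such $I$ cuts out a closed walk of negative weight.

\begin{lemma}\label{lem:key}
In each neutral simple end component $R$, the function $\psi$ is almost surely equal to a constant $v(R)$, independent of the initial state. For each neutral end component $D$ and any strategies, almost surely on $\Inf=D$,
\[
\min_{R}v(R)\ \leq\ \psi\ \leq\ \max_{R}v(R),
\]
where $R$ ranges over the simple end components contained in $D$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:walk} and~\eqref{eq:sign} to $R$ and $f_{R,t}$. If $f_{R,t}(R)\geq0$, then $\psi\geq t$ almost surely from every state of $R$. Otherwise $\psi\leq t$ almost surely from every state of $R$. As $t$ is arbitrary, the first claim follows.

Let $t<\min_Rv(R)$ and $f=f_{D,t}$. If $f(R)<0$ for some $R$, then $S_n\to-\infty$ in $R$, and~\eqref{eq:sign} gives $v(R)\leq t$, which is false. So Lemma~\ref{lem:walk}(a) applies to $D$, and $\psi\geq t$ almost surely on $\Inf=D$.

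Let $t>\max_Rv(R)$ and $f=f_{D,t}$. Suppose that some $R$ has $f(R)\geq0$ and contains a closed walk of nonzero weight. Then Lemma~\ref{lem:walk}(a), applied to $R$, and~\eqref{eq:sign} give $v(R)\geq t$, which is false. So Lemma~\ref{lem:walk}(b) applies to $D$, and $\psi\leq t$ almost surely on $\Inf=D$. It remains to let $t$ range over the rationals. \qed
\end{proof}

Theorem~\ref{thm:local} says nothing about closed walks of weight zero. The proof above does not need to know their values, because the weights are chosen anew in each end component and never vanish on all its closed walks.

\subsection{Optimal strategies}

The two remaining steps use known techniques. The first is the collapse of maximal end components~\cite{dA97}. We state it in a form that also serves in Section~\ref{sec:one}.

\begin{lemma}\label{lem:mdp}
Consider a player-1 $\M$-graph with payoff~\eqref{eq:series}, where $\psi$ is any bounded universally measurable function that ignores finite prefixes. Suppose that $\psi$ is almost surely a constant $v(R)$ in each neutral simple end component $R$, and that the upper bound of Lemma~\ref{lem:key} holds. Then player~1 has a memoryless optimal strategy.
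\end{lemma}

\begin{proof}
When a non-neutral edge $e$ is taken, stop the play with probability $1-\lambda(e)$ and pay $r(e)/(1-\lambda(e))$. Pay $\psi$ if the play never stops. This preserves the expected payoff of every strategy. Almost surely, if the play never stops then $\Inf$ is a neutral end component.

The maximal neutral end components have disjoint sets of states. Collapse each of them, say $D$, into one state. This state keeps the actions of its members that are not in $D$, and gets a new action that stops with payoff $\max_{R\subseteq D}v(R)$. The resulting decision process stops almost surely under every strategy. It therefore has a memoryless optimal strategy, and its value $V$ satisfies the Bellman equations~\cite{Put94}.

In the original graph, $V$ along the play, frozen at the payment if the play stops, is a bounded supermartingale under every strategy. On plays that never stop, its limit is almost surely at least $\psi$. So no strategy obtains more than $V$.

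To obtain $V$, follow the optimal strategy of the collapsed process. If it stops in $D$, use the actions of a best $R\subseteq D$ on the states of $R$. If it plays an action belonging to a state $s$ of $D$, use that action at $s$. At all other states of $D$, use an action of $D$ with an edge that decreases the distance to $R$, respectively to $s$. This strategy is memoryless. Inside $D$ it reaches its target almost surely and through neutral edges, so it obtains $V$. \qed
\end{proof}

The second step is the lifting argument of Gimbert and Zielonka. We recall it because our graphs carry memory labels and may have parallel edges.

\begin{lemma}[\cite{GZ05,GZ16}]\label{lem:lift}
Fix a payoff for each state of $\M$. If memoryless optimal strategies exist in all player-1 and all player-2 $\M$-graphs, then they exist in all $\M$-graphs. The same holds within the class of deterministic graphs.
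\end{lemma}

\begin{proof}
We use induction on the number of actions of the graph $G$. We may assume that each player has a state with several actions. Let $q$ be such a state of player~1. For an action $a$ of $q$, let $G_a$ be obtained by deleting the other actions of $q$. It has a memoryless optimal pair $(\sigma_a,\pi_a)$.

Let player~2 follow $\pi_a$, where $a$ is the action most recently played at $q$. Player~1 then faces a player-1 $\M$-graph whose states are $q$ and the pairs $(s,a)$ with $s\neq q$. Take a memoryless optimal strategy in it, and let $b$ be its action at $q$. From $q$ or from $(s,b)$, this strategy never leaves the copy indexed by $b$. So if player~2 starts with $\pi_b$, she concedes at most the value of $G_b$. Player~1 guarantees this value in $G$ with $\sigma_b$.

Thus $G$ has an optimal pair whose first component is memoryless. By symmetry it has one whose second component is memoryless. These two components form an optimal pair. All the constructions preserve determinism. \qed
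\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Lemma~\ref{lem:closure} shows that (i) implies (ii). Lemma~\ref{lem:necessary} shows that (ii) implies (iii), and that (iii) implies (iv). Assume (iv). Lemmas~\ref{lem:key} and~\ref{lem:mdp} give memoryless optimal strategies in player-1 $\M$-graphs. The same argument, with the lower bound of Lemma~\ref{lem:key}, handles player-2 $\M$-graphs. By Lemma~\ref{lem:lift}, all $\M$-graphs have memoryless optimal strategies, so $\M$ suffices for $\phi^+$. Since $-\phi$ also satisfies (A) and (B), exchanging the players gives the result for $\phi^-$. \qed
\end{proof}

\subsection{Consequences}

A payoff is \emph{prefix-independent} if $\phi(cw)=\phi(w)$ for all $c$ and $w$. Such a payoff satisfies (A) for every memory.

\begin{corollary}\label{cor:prefix}
If $\M$ suffices for a bounded prefix-independent payoff in all deterministic game graphs, then $\M$ suffices for both of its closures in all stochastic game graphs.
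\end{corollary}

For an example, let the colors lie in a group with a total order that is invariant under multiplication on both sides. Let player~1 win when the partial products have an infinite strictly decreasing subsequence. This objective is memoryless in deterministic games~\cite{Koz22}. A lasso wins exactly when its period is negative, so the objective is its own upper closure. By Corollary~\ref{cor:prefix}, it is memoryless in stochastic games.

The submixing criterion does not give this result. In a free group with $aba^{-1}b^{-1}$ negative, the winning word $(aba^{-1}b^{-1})^\omega$ is a shuffle of the losing words $(aa^{-1})^\omega$ and $(bb^{-1})^\omega$.

\begin{corollary}\label{cor:index}
Suppose that some memory suffices for a bounded payoff $\phi$ in all deterministic game graphs. Then some memory suffices for $\phi^+$ in all stochastic game graphs if and only if the residuals of $\phi$ on lassos fall into finitely many classes up to increasing affine maps.
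\end{corollary}

\begin{proof}
Necessity follows from (A). Conversely, the classes define a right congruence of finite index on $C^*$, and hence a memory. Its product with the given memory satisfies (iii) of Theorem~\ref{thm:main}. \qed
\end{proof}

The next result concerns a payoff that need not equal either closure.

\begin{corollary}\label{cor:generic}
Let $\phi$ be a bounded payoff with $\phi^-\leq\phi\leq\phi^+$. Suppose that it is memoryless for both players in deterministic games and satisfies (A) for the one-state memory. Fix the states, actions and edges of a game graph. Then for Lebesgue-almost every choice of transition probabilities, both players have memoryless optimal strategies for $\phi$.
\end{corollary}

\begin{proof}
Let $R$ be a neutral simple end component and let $t$ be rational. The mean $f_{R,t}(R)$ is a rational function of the probabilities. It is not identically zero: some simple cycle has nonzero weight, and we can let the probabilities concentrate on this cycle and on shortest paths to it. So outside a null set, all these means are nonzero.

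If $f_{R,t}(R)<0$, then $\psi\leq t$ almost surely in $R$. If $f_{R,t}(R)>0$, then $S_n\to+\infty$ almost surely, so every infinite $I$ cuts out a closed walk of positive weight. The tail payoff of the lower closure is then at least $t$. Hence the two tail payoffs agree almost surely in $R$.

By~\eqref{eq:series} and its analogue for the lower closure, $\phi^-=\phi^+$ almost surely under every pair of memoryless strategies. By Theorem~\ref{thm:main}, the two games thus have the same value. A memoryless optimal strategy of player~1 for $\phi^-$ and one of player~2 for $\phi^+$ form an optimal pair for $\phi$. \qed
\end{proof}

\begin{example}\label{ex:ties}
The closures cannot be omitted from Corollary~\ref{cor:prefix}, nor the null set from Corollary~\ref{cor:generic}. Let $C=\{-1,1\}\times\{\text{red},\text{blue}\}$, and let $S_n$ be the sum of the first $n$ numbers. Player~1 wins if $(S_n)$ is bounded below. He also wins if $S_n\not\to-\infty$ and both red and blue occur infinitely often.

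This objective is prefix-independent, and a lasso wins exactly when its period has nonnegative sum. The lower and upper closures are the conditions ``$(S_n)$ is bounded below'' and ``$S_n\not\to-\infty$'', so the objective lies between them. In a finite graph, a winning play reaches a simple cycle of nonnegative sum, and a losing play reaches one of negative sum. So the objective is memoryless in deterministic one-player games, and by Lemma~\ref{lem:lift} in all deterministic games.

Now give player~1 a single state with two actions. Each draws $\pm1$ uniformly, one in red and the other in blue. Both memoryless strategies lose almost surely, whereas alternating the actions wins almost surely.
\end{example}

\section{Stochastic Games with One Player}\label{sec:one}

Gimbert's conjecture assumes simple strategies only for the maximizing player. Condition (A) is again the only obstacle to the existence of a suitable extension, but a different extension is needed.

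\begin{theorem}\label{thm:mdp}
Let $\phi$ be a bounded payoff over a finite set of colors, for which $\M$ suffices in all deterministic player-1 graphs. There is a payoff that agrees with $\phi$ on lassos and for which $\M$ suffices in all stochastic player-1 graphs if and only if (A) holds.
\end{theorem}

\begin{proof}
Necessity is Lemma~\ref{lem:necessary}. Assume (A), and use the notation of Section~\ref{sec:discount}. For an infinite path $\rho$ of $\M$, let $\psi^\sharp(\rho)$ be the supremum of $\val(x)$ over the nonempty neutral closed walks $x$ of $\M$ all of whose powers occur as factors of $\rho$, with $\sup\emptyset=0$. This function is Borel and ignores finite prefixes. If $\rho$ ends in $y^\omega$ with $y$ neutral, then each such $x$ has a power that is a power of a rotation of $y$. So $\psi^\sharp(\rho)=\val(y)$. Therefore~\eqref{eq:series}, with $\psi^\sharp$ in place of $\psi$, defines an extension of each $\phi_m$. Undoing the normalization gives a payoff that agrees with $\phi$ on lassos.

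Let $D$ be a neutral end component of an $\M$-graph, and let $v(D)$ be the largest value of a simple cycle of $D$. By Lemma~\ref{lem:necessary}, the right inequality of (B) holds. So every closed walk of $D$ has value at most $v(D)$. If a play eventually stays in $D$ and its projection contains all powers of $x$, then some closed walk of $D$ projects to a power of $x$. Hence $\psi^\sharp\leq v(D)$ on such plays.

In a neutral simple end component $R$, every finite path occurs almost surely, so $\psi^\sharp=v(R)$ almost surely. Finally, a best simple cycle of $D$ lies in some simple $R\subseteq D$. To find one, use the actions of the cycle on its states, move towards the cycle from the other states, and take the recurrent class. Thus $v(D)=\max_{R\subseteq D}v(R)$, and Lemma~\ref{lem:mdp} applies. \qed
\end{proof}

\begin{example}\label{ex:ratchet}
The closures do not work in Theorem~\ref{thm:mdp}, so the assumption on both players in Theorem~\ref{thm:main} is needed. The example is a ratchet, in the spirit of Parrondo's paradox~\cite{HA99}. Three colors act on the integers: $a$ rounds up to an even number, $b$ rounds up to an odd number, and $d$ subtracts $2$. Player~1 wins if the orbit of $0$ is bounded below. The maps are monotone and commute with adding $2$. So the starting point is irrelevant, and the objective is prefix-independent.

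In a deterministic player-1 graph, let $k(q)$ be the least integer whose orbit stays nonnegative along some play from $q$. It is finite exactly at the winning states. At such a state, choose an edge, with color $c$ and target $q'$, such that $c(k(q))\geq k(q')$. This is a memoryless optimal strategy.

Now take one state with two actions. Each produces $d$ with probability $1/10$. Otherwise the first produces $a$ and the second produces $b$. Under a memoryless strategy the orbit rises at most once, and almost surely tends to $-\infty$. If player~1 uses the first action at odd points and the second at even points, the orbit has drift $7/10$ and almost surely tends to $+\infty$.

A word that moves one integer by at least $3$ moves all integers strictly in the same direction. So both closures equal $0$ in the first case and $1$ in the second, and neither is memoryless.
\end{example}

\smallskip\noindent{\em Open question.}
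Suppose that a payoff is memoryless for both players in deterministic games, but has infinitely many residuals up to increasing affine maps. By Corollary~\ref{cor:index}, no fixed finite memory suffices for its upper closure in stochastic games. We do not know whether there are always $\eps$-optimal strategies that depend only on the current state and the current residual.

\end{document}
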